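\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\Ton}{T_{\mathrm{on}}}
\newcommand{\Emin}{E_{\min}}
\newcommand{\Brem}{B_{\mathrm{rem}}}
\newcommand{\Erem}{E_{\mathrm{rem}}}

\begin{document}
\title{A Short Proof of the Optimal Online Ratio for Energy Harvesting Systems with Energy and Data Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting (EH) transmitter with unlimited storage has to deliver a known number of bits over a fixed single-user channel, while energy and data arrive over time. Rezaee, Mirmohseni and Aref showed that the best achievable ratio of online to offline completion time, in the worst case over arrivals and strictly concave rate functions, is $2$. Their lower bound is imported from a game-theoretic analysis. This letter gives a short, self-contained proof of the theorem. The upper bound is a time shift. The lower bound is an energy balance, which applies to every such rate function with finite slope at zero, and also to randomized algorithms. One further identity shows that the two algorithms of Rezaee \emph{et al.}, whenever their rules define a schedule, are $2$-competitive, and that the first is never behind the second.
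\end{abstract}

\section{Introduction}
An energy harvesting (EH) transmitter (Tx) faces a basic conflict. Low power makes each bit cheap but takes time, and high power may waste energy that is never replaced. An offline algorithm knows all arrivals in advance, whereas an online algorithm sees only the past. The price of this ignorance is measured by the worst-case ratio of their completion times.

The offline problem is solved in \cite{yang} for discrete arrivals and in \cite{rma0} for continuous ones. For discrete energy arrivals and data stored in advance, \cite{vaze} gives a $2$-competitive algorithm, analyzed through the structure of the offline optimum, and a lower bound of $1.38$. In \cite{nagda}, the upper bound is proved by induction over the arrival instants, in a model where the receiver also harvests energy. A matching lower bound for that model, using arrivals at both ends, appears in \cite{satpathi}. With harvesting at the Tx only, the value $2$ is established in \cite{zheng} through $\epsilon$-saddle points of a zero-sum game.

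Our subject is the theorem of Rezaee, Mirmohseni and Aref \cite[Theorem~2]{rma}: for general energy and data arrival curves, the optimal ratio, in the worst case over rate functions, is still $2$. Their upper bound rests on a monotonicity lemma for an implicitly defined power curve and on a lemma from \cite{rma0}. Their lower bound is quoted from \cite{zheng}. We use none of these results. Our contributions are as follows. i)~We prove the upper bound by delaying the offline schedule, with no use of concavity. ii)~We prove the lower bound by Jensen's inequality and one energy balance, with no game and no case analysis. It holds for each rate function with finite slope at zero, even if the Tx randomizes. These two steps prove the theorem. iii)~We also derive the guarantees of \cite{rma} for its two particular algorithms from a single identity, assuming, as that paper implicitly does, that their rules define a schedule.

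Several ideas come from earlier work. Waiting and then running an offline optimum is a standard device in online scheduling and routing \cite{sww,akr}. Two-packet inputs whose first packet is close to the minimum energy are used in \cite[Section~III]{vaze}. The identity in iii) is a continuous form of the recursion in \cite[Lemmas~8 and~9]{nagda}. Our account of \cite{zheng} relies on its abstract and on the summary in \cite{rma}. Its hard inputs may resemble ours, and we claim no priority for them.

\section{System Model and Problem Description}
We use the model of \cite{rma}. The Tx knows the message size $B_0>0$ and the \emph{rate function} $r$, which gives the rate $r(p)$ achieved with power $p\ge0$. This function is continuous, increasing, unbounded, strictly concave and differentiable for $p>0$, with $r(0)=0$. We allow $r'(0)=\infty$ unless stated otherwise.

An \emph{input} consists of the energy $E_s(t)$ and the data $B_s(t)\le B_0$ that arrive during $[0,t]$. Both curves are nonnegative, nondecreasing, bounded, right-continuous and piecewise continuously differentiable, so finitely many jumps are allowed. A \emph{schedule} is a power curve $p(t)\ge0$, continuous except at finitely many points, such that for all $t$
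\begin{align}
E(t)&:=\int_0^t p(u)\,du\le E_s(t),\label{eq:E}\\
B(t)&:=\int_0^t r(p(u))\,du\le B_s(t).\label{eq:B}
\end{align}
Its completion time is the first $t$ with $B(t)=B_0$, or $\infty$ if there is none. As in \cite{rma}, $\Toff$ is the minimum completion time, and we consider inputs for which this minimum exists and is finite.

An \emph{online} algorithm chooses $p(t)$ from the input on $[0,t]$. It is \emph{$\rho$-competitive} if its completion time satisfies $\Ton\le\rho\,\Toff$ on every input. A randomized algorithm may also use a random seed independent of the input, and then $\Ton$ is replaced by its expectation. The \emph{optimal ratio} is the infimum of the achievable $\rho$.

\section{Main Results}
\textbf{Notations:} Let $c(p)=p/r(p)$ be the energy per bit at power $p$. By strict concavity, $c$ increases strictly from $c(0):=1/r'(0)$. For $T>0$ put
\[
P(T)=r^{-1}(B_0/T),\qquad \Emin(T)=T\,P(T).
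\]
Thus the constant power $P(T)$ sends $B_0$ bits in time $T$ with energy $\Emin(T)=B_0\,c(P(T))$. As $T\to\infty$, this energy decreases strictly to $E_\infty:=B_0\,c(0)$.

\medskip
\noindent\textbf{Algorithm 0:}

\emph{1. Waiting phase:} Stay silent until the first instant $T$ by which some schedule could have completed.

\emph{2. Transmission phase:} Take such a schedule $p^*$, and use the power $p^*(t-T)$ for $T\le t\le 2T$.

\begin{theorem}\label{thm:up}
For every rate function, Algorithm 0 is a feasible online algorithm with $\Ton=2\,\Toff$.
\end{theorem}
\begin{proof}
Which schedules complete by time $t$ depends only on the input on $[0,t]$. Hence the algorithm is online, and $T=\Toff$. Delaying a schedule preserves \eqref{eq:E} and \eqref{eq:B}, because $E_s$ and $B_s$ are nondecreasing. The delayed schedule completes at time $2T$.
\end{proof}

For the lower bound we need one standard fact.

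\begin{lemma}\label{lem:J}
Sending $B_0$ bits within an interval of length $T$ takes energy at least $\Emin(T)$. Consequently, with energy at most $\Emin(T)$, it takes time at least $T$.
\end{lemma}
\begin{proof}
By Jensen's inequality, the average power $\bar p$ satisfies $r(\bar p)\ge B_0/T$, so $T\bar p\ge TP(T)$. The second claim follows because $\Emin$ is strictly decreasing.
\end{proof}

The idea is to give the Tx exactly the energy $E_\infty$ at the start. Any early transmission then creates a deficit, which the next energy packet may be too small to cover.

\begin{theorem}\label{thm:main}
For every $B_0$ and every rate function with $r'(0)<\infty$, the optimal ratio is $2$, for deterministic and for randomized algorithms. In particular, the optimal ratio in the worst case over all rate functions is $2$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:up}, only the lower bound remains. Here $E_\infty>0$. Fix $T>0$ and put $\tau=E_\infty/P(T)<T$. For $n=1,2,\dots$, let $I_n$ be the input with $B_s\equiv B_0$ and
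\[
E_s(t)=\begin{cases}E_\infty,& t<\tau,\\ \Emin(nT),& t\ge\tau.\end{cases}
\]
The constant power $P(nT)$ on $[0,nT]$ is feasible for $I_n$, since $\tau P(nT)\le E_\infty$. By Lemma~\ref{lem:J}, $\Toff=nT$ on $I_n$.

A deterministic $\rho$-competitive algorithm completes on every $I_n$. It uses the same power $p(t)$ on $[0,\tau)$ for all $n$, because the inputs agree there. The function $p-c(0)r(p)$ is nonnegative, and its integral over the whole run is the energy used minus $E_\infty$. Therefore
\begin{equation}\label{eq:bal}
\int_0^\tau\!\big[p(t)-c(0)\,r(p(t))\big]dt\le \Emin(nT)-E_\infty .
\end{equation}
The right side tends to $0$ as $n\to\infty$, and the integrand is positive wherever $p(t)>0$. So nothing is sent before $\tau$.

On $I_1$, Lemma~\ref{lem:J} now gives $\Ton\ge\tau+T$. Hence
\begin{equation}\label{eq:low}
\rho\ge 1+\frac{\tau}{T}=1+\frac{E_\infty}{\Emin(T)},
\end{equation}
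which tends to $2$ as $T\to\infty$.

A randomized $\rho$-competitive algorithm completes on all the countably many inputs $I_n$ for almost every seed. The same argument gives $\Ton\ge\tau+T$ on $I_1$ for each such seed, and \eqref{eq:low} follows again.
\end{proof}

This completes the proof of \cite[Theorem~2]{rma}. We now turn to the two algorithms proposed there. Let $\Erem=E_s-E$ and $\Brem=B_0-B$. Before completion, let $q=\Erem/\Brem$ be the stored energy per unsent bit. Both algorithms transmit according to the rule
\begin{equation}\label{eq:rule}
c(p(t))=q(t).
\end{equation}

\noindent\textbf{Algorithm 1:}

\emph{1. Waiting phase:} Stay silent until $T_{s_1}$, the infimum of the times $t$ with $B_s(t)>0$, $E_s(t)>0$ and $E_s(t)\ge E_\infty$.

\emph{2. Transmission phase:} Follow \eqref{eq:rule} while $B(t)<B_s(t)$, and stay silent otherwise.

\medskip
\noindent\textbf{Algorithm 2:}

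\emph{1. Waiting phase:} Stay silent until $T_{s_2}$, the infimum of the times $t>0$ with $B_s(t)=B_0$ and $E_s(t)\ge\Emin(t)$.

\emph{2. Transmission phase:} Follow \eqref{eq:rule} until completion.

\medskip
Lemma~\ref{lem:J} and $\Emin>E_\infty$ give
\begin{equation}\label{eq:start}
T_{s_1}\le T_{s_2}\le\Toff .
\end{equation}
In the rest of this section we assume, as \cite{rma} implicitly does, that these rules define a schedule on the given input. This is a real restriction: if $c$ is bounded, for example, \eqref{eq:rule} may have no solution. Theorems~\ref{thm:up} and~\ref{thm:main} do not depend on it.

\begin{lemma}\label{lem:id}
For either algorithm and every $t<\Ton$,
\begin{equation}\label{eq:id}
q(t)=\int_{[0,t]}\frac{dE_s(u)}{\Brem(u)},
\end{equation}
where $dE_s$ includes a mass $E_s(0)$ at $0$. In particular, $q$ is nondecreasing and $q(t)\ge E_s(t)/B_0$.
\end{lemma}
\begin{proof}
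Whether the Tx is silent or follows \eqref{eq:rule}, we have $p=q\,r(p)$. Since $\Brem$ is continuous and positive on $[0,t]$, the quotient rule gives
\[
dq=\frac{dE_s-p\,dt+q\,r(p)\,dt}{\Brem}=\frac{dE_s}{\Brem}.
\]
Integrate, starting from $q(0)=E_s(0)/B_0$.
\end{proof}

\begin{theorem}\label{thm:alg}
Whenever Algorithm 1 or Algorithm 2 defines a schedule, it satisfies $\Ton\le2\,\Toff$.
\end{theorem}
\begin{proof}
Put $T=\Toff$. After time $T$ all data has arrived, so by \eqref{eq:start} the algorithm follows \eqref{eq:rule} until it completes. During that period, Lemmas~\ref{lem:id} and~\ref{lem:J} give
\[
c(p(t))\ge E_s(T)/B_0\ge \Emin(T)/B_0=c(P(T)).
\]
The rate is therefore at least $B_0/T$, and at most $T$ further time is needed.
\end{proof}

The same identity yields the comparison in \cite[Theorem~3]{rma}. Subscripts $1$ and $2$ refer to the two algorithms.

\begin{theorem}\label{thm:cmp}
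Whenever both algorithms define schedules, $B_2(t)\le B_1(t)$ for all $t$.
\end{theorem}
\begin{proof}
Put $s=T_{s_2}$ and $G(t)=\max_{u\le t}(B_2(u)-B_1(u))$. Then $G\ge0$, and $G=0$ on $[0,s]$. Fix any $t_1>s$ at which neither algorithm has completed. On $[s,t_1]$, \eqref{eq:id} gives
\[
q_2-q_1\le CG,\quad C=\frac{E_s(t_1)}{(B_0-B_1(t_1))(B_0-B_2(t_1))}.
\]
On $(s,t_1]$, Algorithm $i$ transmits at rate $\phi(q_i)$, where $\phi=r\circ c^{-1}$ is increasing. Each $q_i$ is nondecreasing and at least $E_s(s)/B_0>c(0)$, so both stay in a compact subinterval of $c((0,\infty))$. There $\phi$ has a Lipschitz constant $L$, because $r'$ and $c'=(r-pr')/r^2$ are continuous and positive for $p>0$. Hence $G(t)\le LC\int_s^tG(u)\,du$ on $[s,t_1]$, and Gronwall's inequality gives $G(t_1)=0$.

By continuity, $B_2\le B_1$ up to the earlier of the two completion times. At that instant $B_1=B_0$, so the inequality also holds afterwards.
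\end{proof}

If data trickles into an empty buffer, it is natural to let Algorithm 1 forward it at a power below that of \eqref{eq:rule}. Then $p\le q\,r(p)$, so $q$ is still nondecreasing and \eqref{eq:id} holds with ``$\ge$''. The last two proofs need nothing more about Algorithm 1, so they cover this variant too.

\section{Examples and Concluding Remarks}
Consider the Gaussian channel, $r(p)=\log_2(1+p)$. With $x=P(T)$, the bound \eqref{eq:low} reads $\rho\ge1+\ln(1+x)/x$. For $x=1$, $0.1$ and $0.01$, it is approximately $1.693$, $1.953$ and $1.995$. The jump at $\tau$ is not essential. The proof is unchanged if the second packet flows in at the constant rate $P(T)$ from time $\tau$ on.

The condition $r'(0)<\infty$ cannot be dropped from the first statement of Theorem~\ref{thm:main}. Take $r(p)=\sqrt p$ and $B_0=1$, so that the energy per bit equals the rate. Split the message into two halves, and send them in order at rate $E_s(t)$, each as soon as it has fully arrived. This uses energy at most $E_s(t)B(t)\le E_s(t)$ by time $t$, so it is feasible. Put $T=\Toff$ and $e=E_s(T)$. By the Cauchy--Schwarz inequality, energy $y$ carries at most $\sqrt{yD}$ bits in time $D$, so $eT\ge1$. If $eT\ge2$, then $\Ton\le T+1/e\le3T/2$. Otherwise, the offline optimum sends less than half of the message after time $7T/8$, which forces $B_s(7T/8)\ge1/2$ and $E_s(7T/8)\ge1/(4T)$. The online Tx then sends at least $1/32$ of the message by time $T$, and the rest at rate at least $1/T$. The optimal ratio for this channel is thus at most $63/32$.

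In summary, an online Tx can always replay the offline optimum once that optimum would have finished. When $r'(0)<\infty$, there are inputs on which every competitive Tx must stay silent for almost that long. These two facts account for the ratio $2$.

\end{document}
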